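\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\qv}{\langle B\rangle}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}

\begin{document}

\title{\textbf{One bit of the current volatility closes the relaxation gap for Lipschitz $G$-neutral equations with scalar noise and uncontrolled neutral and diffusion terms}}
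\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider neutral stochastic functional differential equations driven by a one-dimensional nondegenerate $G$-Brownian motion ($G$-NSFDEs), with the control in the $dt$ and $d\qv$ terms. The data are deterministic, Lipschitz in the path and $\frac12$-H\"older in time. The neutral term is a contraction and the other coefficients are bounded. We ask how much a strict control must know about the current volatility to reach the relaxed value. Strict controls in Peng's space $M_G^1$ reach it for all time intervals, initial data and terminal costs if and only if an Isaacs condition holds. On the other hand, one bit always suffices: it is enough to know at each instant whether the volatility exceeds a threshold, which the controller resets on a grid of mesh $h$. The loss is then $O((h\log(1/h))^{1/3})$. The same bound holds for piecewise constant relaxed controls and for an Euler--Maruyama dynamic programming scheme. The state may have any dimension and the diffusion coefficient may vanish.
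\end{abstract}

\section{Introduction}

When the intensity of the noise is known only to lie in an interval, a control is naturally judged by its worst expected cost. The $G$-expectation $\hE$ of Peng \cite{peng} is the standard model of this situation, and \cite{dhp} represents it as a supremum over a family $\cP$ of martingale laws. Control problems in this setting were studied in \cite{hjy}, neutral equations in \cite{faiz}, and relaxed controls in \cite{rc}. Elgroud, Boutabia, Redjil and Kebiri \cite{ebrk} brought these together in the controlled $G$-NSFDE
\begin{equation}\label{state}
\left\{\begin{array}{l}
d[X(t)-Q(t,X_t)]=b(t,X_t,u(t))\,dt+\gamma(t,X_t,u(t))\,d\qv_t+\sigma(t,X_t)\,dB_t,\\
X_0=\eta,
\end{array}\right.
\end{equation}
where $X_t=\{X(t+\theta):-\tau\le\theta\le0\}$. We attach to it the cost
\begin{equation}\label{cost}
J(u)=\hE\Big[\int_0^T\cL(t,X_t,u(t))\,dt+\Psi(X,\qv)\Big].
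\end{equation}

Both \cite{rc} and \cite{ebrk} assert that strict and relaxed controls give the same infimum. They deduce this from the convergence under $\hE$ of the states along a chattering sequence. When $\gamma$ depends on the control, that convergence can fail, because the volatility $c_t=d\qv_t/dt$ can oscillate in step with the control (Proposition \ref{example}). The controls of those papers, however, are only required to be progressively measurable, so they may depend on $c_t$ itself. This leads to the question of this paper: \emph{how much must a strict control know about the current volatility in order to do as well as a relaxed one?}

We answer it for a one-dimensional $B$ with $0<\lc\le c_t\le\uc$, under the Lipschitz, H\"older and boundedness assumptions $(A_1)$--$(A_3)$ below. Let $V$ be the infimum of $J$ over all relaxed controls.
\begin{itemize}
\item \emph{One bit is enough} (Theorem \ref{main}). At each point of a grid of mesh $h$, the controller uses the past to choose two actions and a threshold. Until the next grid point it applies one action while $c_t$ is above the threshold, and the other action otherwise. Such controls come within $C(h\log(1/h))^{1/3}$ of $V$, and so do piecewise constant relaxed controls. In particular, the equality of the two infima is true under our assumptions.
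\item \emph{Without that bit there is an exact criterion} (Theorem \ref{isaacs}). Strict controls in $M_G^1$ reach $V$ for all time intervals, initial data and terminal costs if and only if the Isaacs condition (\ref{I}) holds.
\item \emph{The threshold has to move.} If the controller only learns which of $M$ fixed equal subintervals contains $c_t$, the largest possible loss as $h\to0$ is of order $1/M$ (Remark \ref{sharp}).
\end{itemize}
Compared with \cite{ebrk}, we let the coefficients depend on the whole segment and allow any contraction constant $k_0<1$ for $Q$, but we require them to be deterministic and H\"older in time. We do not study whether the infimum is attained.

The resonance between a control and the volatility is not new in itself. Song \cite{song} used it to distinguish $d\qv$ integrals from $dt$ integrals, and a deterministic counterpart appears in Warga's theory of adverse controls \cite{warga}. For Markovian games, the roles of the Isaacs condition and of mixed actions are known through viscosity solutions \cite{fs,blq,sirbu}. Path-dependent games are treated in \cite{pz,ptz} through uniqueness for a path-dependent Isaacs equation, without rates. For Markovian problems with one player and controlled diffusion, piecewise constant controls are known to have order $1/6$ \cite{krylov}, improved to $1/4$ in \cite{jpr}. We know of no earlier rate for a degenerate path-dependent problem in which an opponent chooses the volatility.

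Our proof uses no partial differential equation. It starts from the method of control with a guide of Krasovskii and Subbotin \cite{ks}, which is close to Blackwell's approachability \cite{blackwell}; see \cite{averboukh} for a stochastic version. The guide needs a volatility different from the true one, and yet it must feel the same noise. We achieve this by letting it follow the path of $B$ on a clock of its own. The difference between the two clocks becomes one more coordinate to be steered, and giving it a large weight produces the exponent $1/3$.

\textbf{Motivation:} Consider a particle in a medium with memory, steered by a relay. Suppose that the drift produced by each position of the relay depends on the unknown intensity of the noise. A relaxed control models fast switching, and is optimistic if the intensity can follow the switching. Our results say when this optimism is harmless, and show that otherwise a single ideal comparator with an adjustable level repairs it.

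Section \ref{prelim} fixes the setting. Section \ref{form} introduces the classes of controls, a discrete game and its guides, and proves the main theorems. Section \ref{num} gives the error of the Euler--Maruyama scheme and the examples that limit these results.

\section{Preliminaries}\label{prelim}

Let $\Omega=\{\omega\in C([0,\infty);\R):\omega(0)=0\}$, with canonical process $B$ and raw filtration $\mathbb F=(\cF_t)$. Fix $0<\lc<\uc$ and put $\Sigma=[\lc,\uc]$ and $\Lambda=\uc/\lc$. Let $\cP$ be the set of laws under which $B$ is a martingale whose quadratic variation has a density with values in $\Sigma$. We write $\hE=\sup_{\PP\in\cP}E^\PP$, which extends the $G$-expectation \cite{dhp,nvh}.

Dyadic sums of squares, followed by left difference quotients, give one $\Sigma$-valued $\mathbb F$-predictable process $c$ that is a version of this density under every $\PP\in\cP$. We call $c_t$ the volatility and set $\qv_t=\int_0^tc_s\,ds$ on all of $\Omega$.

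As usual, $Lip(\Omega_t)$ consists of the bounded Lipschitz functions of finitely many values of $B$ on $[0,t]$, and $L_G^1(\Omega_t)$ is its completion under $\hE|\cdot|$. The space $M_G^1(0,T)$ is the completion under $\hE\int_0^T|\cdot|\,dt$ of the adapted step processes with such coefficients.

As in \cite{ebrk}, controls are progressively measurable for the universal filtration $\mathbb F^\cP$ of \cite{stz},
\[
\widehat\cF_t^\cP=\bigcap_{\PP\in\cP}\big(\cF_{t+}\vee\mathcal N^\PP(\cF_{t+})\vee\mathcal N_\cP\big).
\]
Here $\mathcal N^\PP(\cF_{t+})$ consists of the subsets of $\PP$-null sets of $\cF_{t+}$, and $\mathcal N_\cP$ of the polar sets, that is, the sets that are null for every $\PP\in\cP$.

\begin{lemma}\label{version}
Let $\zeta$ be bounded and $\mathbb F^\cP$-progressive, $\PP\in\cP$ and $t>0$. There is an $\cF_t$-measurable variable that equals $\int_0^t\zeta_s\,ds$ almost surely under every $\PP'\in\cP$ that agrees with $\PP$ on $\cF_t$.
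\end{lemma}

\begin{proof}
For $t'<t$, the integral up to $t'$ equals an $\cF_{t'+}$-measurable variable outside the union of a polar set and a $\PP$-null set of $\cF_{t'+}\subset\cF_t$. This union is $\PP'$-null. Let $t'\uparrow t$ along a sequence.
\end{proof}

Put $\varpi(r)=(r\log(\mathrm e+1/r))^{1/2}$. This function is increasing and concave, $\varpi(r)\ge\sqrt r$, and $\varpi(\alpha r)\le\alpha\varpi(r)$ for $\alpha\ge1$.

\begin{lemma}\label{modulus}
Let $M=\int\zeta\,dB$ under $\PP\in\cP$, where $\zeta$ is $\R^n$-valued and $|\zeta|\le K$. Then
\[
\Xi=1+\sup_{0\le s<t\le S}\frac{|M_t-M_s|}{\varpi(t-s)}
\]
satisfies $E^\PP[\Xi^4]\le C(n,K,\uc,S)$.
\end{lemma}

\begin{proof}
Each coordinate of $M$ is a Brownian motion run with a $K^2\uc$-Lipschitz clock. For Brownian motion the supremum is finite by L\'evy's theorem, and so has all moments by Fernique's theorem.
\end{proof}

The following facts are needed only in Lemma \ref{pengclass}.

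\begin{proposition}\label{facts}
\begin{description}
\item[$(i)$] (\cite{nvh}) The operators $\hE_t[\zeta](\omega)=\hE[\zeta(\omega\otimes_t\cdot)]$, where $\otimes_t$ is concatenation at time $t$, preserve the bounded upper semianalytic functions and satisfy $\hE_s\hE_t=\hE_s$ on them for $s\le t$. They map $Lip(\Omega_T)$ into $Lip(\Omega_t)$.
\item[$(ii)$] (\cite{dhp}) A continuous function with linear growth of finitely many values of $B$ and $\qv$ on $[0,T]$ belongs to $L_G^1(\Omega_T)$.
\item[$(iii)$] (\cite{hwz}) Since $\lc>0$, the indicator that $(B_{s_1},\dots,B_{s_l})$ lies in a given rectangle belongs to $L_G^1(\Omega_t)$ whenever all $s_i\le t$.
\end{description}
\end{proposition}

\section{Formulation of the problem}\label{form}

The state takes values in $\R^n$, and the action set $\A$ is a compact subset of a Euclidean space. For $z=(t,\phi)$ and $z'=(t',\phi')$ in $[0,T]\times C([-\tau,0];\R^n)$, put
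\[
\dd(z,z')=|t-t'|^{1/2}+\|\phi-\phi'\|,
\]
where $\|\cdot\|$ is the supremum norm. Throughout, the data are deterministic and satisfy the following assumptions.
\begin{description}
\item[$(A_1)$] The functions $b(z,\xi)$, $\gamma(z,\xi)$, $\sigma(z)$ and $\cL(z,\xi)$ are bounded by $K$, $K$-Lipschitz in $z$ for $\dd$, and continuous in $\xi\in\A$.
\item[$(A_2)$] $|Q(t,\phi)-Q(t',\phi')|\le K|t-t'|^{1/2}+k_0\|\phi-\phi'\|$ with $k_0<1$.
\item[$(A_3)$] The initial segment $\eta$ is $\frac12$-H\"older with constant $K$, and $\Psi$ is $K$-Lipschitz on $C([-\tau,T];\R^n)\times C([0,T];\R)$.
\end{description}
For $t>T$ the coefficients are evaluated at time $T$. The letter $C$ denotes constants that depend only on $n,K,k_0,T$ and $\Sigma$.

\subsection{Relaxed controls and step controls}

Let $\cM(\A)$ be the compact space of probability measures on $\A$. We identify $\xi$ with $\delta_\xi$ and write $b(z,m)=\int b(z,\xi)\,m(d\xi)$, and likewise for $\gamma$ and $\cL$. The classes $\cU$ of strict controls and $\mathcal R$ of relaxed controls consist of the $\mathbb F^\cP$-progressive processes with values in $\A$ and in $\cM(\A)$. With this notation (\ref{state}) and (\ref{cost}) make sense for $\mu\in\mathcal R$. We write $J^\PP$ for the expected cost under $\PP$, so that $J=\sup_\PP J^\PP$, and set
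\[
V=\inf_{\mu\in\mathcal R}J(\mu).
\]
Let $\cU_G$ be the class of strict controls whose coordinates belong to $M_G^1(0,T)$.

The next definition describes what a control knows about the current volatility. From now on $h=T/N\le1/\mathrm e$ and $t_k=kh$.

\begin{definition}
A rule is a Borel map $\rho:\Sigma\to\cM(\A)$. Given a nonempty set $\fS$ of rules, an $\fS$-step control of mesh $h$ is a control of the form
\[
\nu_t=\rho^{k}(c_t),\qquad t_k\le t<t_{k+1},
\]
where $\rho^k$ is $\cF_{t_k}$-measurable and takes countably many values in $\fS$. We denote by $V_h(\fS)$ the infimum of $J$ over these controls.
\end{definition}

We use four sets of rules:
\begin{itemize}
\item $\fS_0$, the constant rules with values in $\A$;
\item $\fS_{\rm rel}$, the constant rules with values in $\cM(\A)$;
\item $\fS_{\rm bit}$, the rules equal to $\xi^-$ for $c\le\vartheta$ and to $\xi^+$ for $c>\vartheta$, where $\xi^\pm\in\A$ and $\vartheta\in\Sigma$;
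\item $\fS^M$, the $\A$-valued rules that are constant on each cell of a fixed partition of $\Sigma$ into $M$ intervals of equal length.
\end{itemize}
For $p\in\R^n$ and $q\in\R$ let
\[
H(z,p,q;m,c)=\cL(z,m)+p\cdot\big(b(z,m)+c\gamma(z,m)\big)+qc.
\]

\begin{definition}
The defect of $\fS$ is
\[
\kappa(\fS)=\sup_{z,p,q}\frac{\inf_{\rho\in\fS}\sup_{c\in\Sigma}H(z,p,q;\rho(c),c)-\max_{c\in\Sigma}\min_{\xi\in\A}H(z,p,q;\xi,c)}{\sqrt{1+|p|^2}}.
\]
\end{definition}

We have $0\le\kappa(\fS)\le C$. The equality $\kappa(\fS_0)=0$ is the Isaacs condition
\begin{equation}\label{I}
\min_{\xi\in\A}\max_{c\in\Sigma}H(z,p,q;\xi,c)=\max_{c\in\Sigma}\min_{\xi\in\A}H(z,p,q;\xi,c)\quad\text{for all }z,p,q.
\end{equation}

\begin{lemma}\label{defect}
$\kappa(\fS_{\rm bit})=\kappa(\fS_{\rm rel})=0$ and $\kappa(\fS^M)\le2K(\uc-\lc)/M$.
\end{lemma}

\begin{proof}
Fix $z,p,q$ and omit them. Each $H(\xi,\cdot)$ is affine. Let $\vartheta$ maximize $f=\min_\xi H(\xi,\cdot)$.

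Suppose that $\vartheta<\uc$. Take $c_l\downarrow\vartheta$ and minimizers $\xi_l$ at $c_l$, converging to some $\xi^+$. Since $H(\xi_l,c_l)\le f(\vartheta)\le H(\xi_l,\vartheta)$, the slope of $H(\xi_l,\cdot)$ is nonpositive. Hence $H(\xi^+,\cdot)$ has nonpositive slope and equals $f(\vartheta)$ at $\vartheta$. If $\vartheta>\lc$, we find in the same way $\xi^-$ with nonnegative slope and the same value at $\vartheta$. If $\vartheta$ is an endpoint, we use the one action obtained for both $\xi^-$ and $\xi^+$.

The resulting rule of $\fS_{\rm bit}$ satisfies $H(\rho(c),c)\le f(\vartheta)$ on $\Sigma$. So does a constant mixture of $\xi^-$ and $\xi^+$, chosen with zero slope when $\vartheta$ is interior.

For $\fS^M$, use on each cell an action that is minimizing at one of its points. The difference $H(\xi,c)-H(\xi',c)$ is $2K|p|$-Lipschitz in $c$, which gives the bound.
\end{proof}

\subsection{Existence and uniqueness of the solution}

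\begin{lemma}\label{neutral}
Let $y$ be continuous on $[0,S]$ with $y(0)=\eta(0)-Q(0,\eta)$. There is a unique continuous $x=\mathcal Ty$ such that $x_0=\eta$ and $x(t)-Q(t,x_t)=y(t)$. For every $t\le S$,
\begin{equation}\label{lip}
\sup_{[-\tau,t]}|\mathcal Ty-\mathcal Ty'|\le(1-k_0)^{-1}\sup_{[0,t]}|y-y'|.
\end{equation}
If $y$ has modulus of continuity $\alpha\varpi$ with $\alpha\ge1$, then $\dd((s,x_s),(t,x_t))\le C\alpha\varpi(|t-s|)$.
\end{lemma}

\begin{proof}
The map $x\mapsto y+Q(\cdot,x_\cdot)$ is a $k_0$-contraction on the continuous extensions of $\eta$. This gives existence, uniqueness and (\ref{lip}). Let $w$ be the modulus of continuity of $x$ on $[0,S]$. For $|t-s|\le r$ we have $\|x_t-x_s\|\le K\sqrt r+w(r)$. Therefore
\[
w(r)\le\alpha\varpi(r)+K\sqrt r+k_0\big(K\sqrt r+w(r)\big),
\]
and the last assertion follows.
\end{proof}

Substituting $X=\mathcal TY$ turns (\ref{state}) into an It\^o equation for $Y(t)=X(t)-Q(t,X_t)$ with bounded, nonanticipative, Lipschitz coefficients. It therefore has a unique solution under each $\PP\in\cP$, for each $\mu\in\mathcal R$.

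We can append $\qv$ to the state, as a coordinate with $\gamma=1$ and $Q=b=\sigma=\eta=0$. This only shifts $q$ in $H$, so it does not increase $\kappa(\fS)$. In Section \ref{guides} and in Propositions \ref{lower} and \ref{upper} we do so, and write $\Psi(X)$.

\subsection{A discrete game and its guides}\label{guides}

A \emph{play} is a sequence of moves $(a_j,\beta_j,m_j)\in\Sigma\times\R\times\cM(\A)$, $j\ge0$. It determines an Euler--Maruyama path $\widetilde X=\mathcal T\widetilde Y$. Here $\widetilde Y(0)=\eta(0)-Q(0,\eta)$, the function $\widetilde Y$ is affine between grid points, and
\begin{equation}\label{euler}
\widetilde Y(t_{j+1})=\widetilde Y(t_j)+h\big(b(z_j,m_j)+a_j\gamma(z_j,m_j)\big)+\sigma(z_j)\beta_j,\qquad z_j=(t_j,\widetilde X_{t_j}).
\end{equation}
The cost of the play is
\[
\Gamma_h=h\sum_{j<N}\cL(z_j,m_j)+\Psi(\widetilde X).
\]
It is a continuous function of the first $N$ moves, with linear growth in the $\beta_j$. Put $W_N=\Gamma_h$ and, for a sequence $\mathbf y$ of $j<N$ moves,
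\begin{equation}\label{dp}
W_j(\mathbf y)=\max_{a\in\Sigma}\int_\R\min_{m\in\cM(\A)}W_{j+1}\big(\mathbf y,(a,\sqrt{ah}\,x,m)\big)\frac{\mathrm e^{-x^2/2}}{\sqrt{2\pi}}\,dx.
\end{equation}
By induction these functions are continuous with linear growth. Hence there are Borel optimizers $a_j^*(\mathbf y)$ and $m_j^*(\mathbf y,a,\beta)$. We write $W^h=W_0$.

\begin{definition}
A guide consists of $\mathbb F$-stopping times $0=\theta_0<\theta_1<\cdots$ such that
\[
a_j:=h^{-1}\big(\qv_{\theta_{j+1}}-\qv_{\theta_j}\big)\in\Sigma,
\]
together with $\cF_{\theta_{j+1}}$-measurable $m_j\in\cM(\A)$. Its play is $(a_j,\beta_j,m_j)$, where $\beta_j=B_{\theta_{j+1}}-B_{\theta_j}$.
\end{definition}

Note that $h/\Lambda\le\theta_{j+1}-\theta_j\le\Lambda h$ and that $z_j$ is $\cF_{\theta_j}$-measurable.

\begin{lemma}\label{gauss}
Let $\PP\in\cP$, and suppose that for $j<N$ the variable $a_j$ is $\PP$-a.s.\ equal to an $\cF_{\theta_j}$-measurable one. If the $m_j$, $j<N$, are given by $m_j^*$, then $E^\PP\Gamma_h\le W^h$. If the $a_j$, $j<N$, are a.s.\ given by $a_j^*$, then $E^\PP\Gamma_h\ge W^h$.
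\end{lemma}

\begin{proof}
Optional sampling for the martingales $\exp(\mathrm ixB_t+x^2\qv_t/2)$, $x\in\R$, shows that given $\cF_{\theta_j}$ the variable $\beta_j$ is centred Gaussian with variance $a_jh$. By (\ref{dp}), the sequence $W_j$ evaluated along the play is a supermartingale in the first case and a submartingale in the second.
\end{proof}

We now compare a guide with a control $\nu\in\mathcal R$. Write $j=j(t)$ for the index with $\theta_j\le t<\theta_{j+1}$. The \emph{clock} $s$ of the guide and its \emph{lag} $D$ are given by
\[
s(0)=0,\qquad\dot s(t)=c_t/a_j\in[\Lambda^{-1},\Lambda],\qquad D(t)=t-s(t).
\]
Thus $s(\theta_j)=t_j$. Put
\[
F(z,m,c)=\big(\cL(z,m),\,b(z,m)+c\gamma(z,m)\big)\in\R\times\R^n,
\]
and define the \emph{discrepancy} $R=(R^0,R^1)$ by $R(0)=0$ and
\begin{equation}\label{R}
\dot R(t)=F(z_j,\nu_t,c_t)-\frac{c_t}{a_j}F(z_j,m_j,a_j).
\end{equation}
Both $R$ and $D$ are $C$-Lipschitz. Finally let $\widehat Y(0)=\widetilde Y(0)$ and
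\[
d\widehat Y(t)=\frac{c_t}{a_j}\big(b(z_j,m_j)+a_j\gamma(z_j,m_j)\big)\,dt+\sigma(z_j)\,dB_t.
\]
The drift here is bounded but need not be adapted, while the integrand $\sigma(z_{j(t)})$ is adapted. By (\ref{euler}), $\widehat Y(\theta_j)=\widetilde Y(t_j)$.

Let $\Xi$ be the variable of Lemma \ref{modulus} for this stochastic integral, with $S=2\Lambda^2T$. Then $\widehat Y$ has modulus $C\Xi\varpi$ on $[0,S]$, and $\widetilde Y$ is the linear interpolation of $\widehat Y\circ s^{-1}$ on the grid. The concavity of $\varpi$ and Lemma \ref{neutral} give
\begin{equation}\label{mod}
|\widetilde Y(t)-\widetilde Y(t')|+\dd\big((t,\widetilde X_t),(t',\widetilde X_{t'})\big)\le C\Xi\varpi(|t-t'|),\qquad t,t'\le\Lambda T.
\end{equation}

\begin{lemma}[stability]\label{stab}
Let $\PP\in\cP$, and let $\delta\ge0$ and $r\ge h$ be constants such that $|R^1|\le\Xi\delta$ and $|D|\le\Xi r$ on $[0,T]$, $\PP$-a.s. Then
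\[
\big|J^\PP(\nu)-E^\PP[\Gamma_h+R^0(T)]\big|\le C\big(\delta+r+\varpi(r)\big).
\]
\end{lemma}

\begin{proof}
For $t\le T$ we have $|t-t_{j(t)}|\le2\Xi r$ and $t-\theta_{j(t)}\le\Lambda h$. By (\ref{mod}) and the identity $\widehat Y(\theta_j)=\widetilde Y(t_j)$,
\[
\dd\big((t,\widetilde X_t),z_{j(t)}\big)+|\widetilde Y(t)-\widehat Y(t)|\le C\Xi^2\varpi(r).
\]
Let $X=\mathcal TY$ be the state controlled by $\nu$, and let $\Delta(t)=\sup_{[0,t]}|Y-\widehat Y|$. Using (\ref{lip}), we get
\begin{equation}\label{close}
\sup_{[-\tau,t]}|X-\widetilde X|+\dd\big((t,X_t),z_{j(t)}\big)\le C\big(\Delta(t)+\Xi^2\varpi(r)\big).
\end{equation}
By (\ref{R}),
\begin{align*}
d(Y-\widehat Y-R^1)={}&\big[(b+c_t\gamma)(t,X_t,\nu_t)-(b+c_t\gamma)(z_j,\nu_t)\big]\,dt\\
&+\big[\sigma(t,X_t)-\sigma(z_j)\big]\,dB_t.
\end{align*}
Doob's inequality, $(A_1)$, (\ref{close}) and Lemma \ref{modulus} yield
\[
E^\PP\Delta(t)^2\le C\big(\delta^2+\varpi(r)^2\big)+C\int_0^tE^\PP\Delta(t')^2\,dt'.
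\]
By Gronwall's lemma, the left side of (\ref{close}) has expectation at most $C(\delta+\varpi(r))$. Up to an error of this size, $J^\PP(\nu)$ is therefore the expectation of $\int_0^T\cL(z_j,\nu_t)\,dt+\Psi(\widetilde X)$. A change of variable in (\ref{R}) gives
\[
\int_0^T\cL(z_j,\nu_t)\,dt=R^0(T)+\int_0^{s(T)}\cL(z_{\lfloor t/h\rfloor},m_{\lfloor t/h\rfloor})\,dt.
\]
The last integral differs from $h\sum_{j<N}\cL(z_j,m_j)$ by at most $K|D(T)|$.
\end{proof}

\subsection{Approximation of the relaxed value}

We first show that no relaxed control does much better than $W^h$.

\begin{proposition}\label{lower}
$W^h\le V+C\varpi(h)$.
\end{proposition}

\begin{proof}
Fix $\mu\in\mathcal R$ and take $\theta_j=t_j$. We construct laws $\PP_j\in\cP$ and the measures $m_j$ together. Under $\PP_0$ the volatility is the constant $a_0^*$.

Given $\PP_j$, apply Lemma \ref{version} to a countable dense set of continuous functions on $\A$. This gives an $\cF_{t_{j+1}}$-measurable $m_j$ such that
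\begin{equation}\label{avg}
m_j=\frac1h\int_{t_j}^{t_{j+1}}\mu_t\,dt
\end{equation}
almost surely under every law in $\cP$ that agrees with $\PP_j$ on $\cF_{t_{j+1}}$. The sequence $\mathbf y$ of the first $j+1$ moves is now defined, and it is $\cF_{t_{j+1}}$-measurable. If $j+1<N$, let $\PP_{j+1}$ agree with $\PP_j$ on $\cF_{t_{j+1}}$, and let $B$ continue as an independent Brownian motion multiplied by $a_{j+1}^*(\mathbf y)^{1/2}$. For $j\ge N$ let $m_j$ be a fixed measure.

Under $\PP=\PP_{N-1}$, (\ref{avg}) holds for all $j<N$, and Lemma \ref{gauss} gives $E^\PP\Gamma_h\ge W^h$. The volatility equals $a_j$ on the $j$th step. Hence, for $\nu=\mu$, we have $D=0$ on $[0,T]$ and $R(t_j)=0$ for $j\le N$, so that $|R|\le Ch$. Lemma \ref{stab} gives $W^h\le J^\PP(\mu)+C\varpi(h)\le J(\mu)+C\varpi(h)$.
\end{proof}

For the opposite bound, the controller chooses both its own rule and the volatility of the guide. Fix $\fS$ and write $\kappa=\kappa(\fS)$. For $\pi\in[0,\infty)\times\R^n$ and $w\in\R$, put
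\[
g(z,\pi,c)=\min_{\xi\in\A}\pi\cdot F(z,\xi,c),\qquad v(z,\pi,w)=\max_{c\in\Sigma}\frac{g(z,\pi,c)+w}{c}.
\]
By $(A_1)$,
\begin{equation}\label{vlip}
|v(z,\pi,w)-v(z',\pi',w')|\le C\big(|\pi|\,\dd(z,z')+|\pi-\pi'|+|w-w'|\big).
\end{equation}

\begin{lemma}[aiming]\label{aim}
There are Borel maps $\hat a(z,\pi,w)\in\Sigma$ and $\hat\rho(z,\pi,w)\in\fS$, the second with countably many values, such that, with $v=v(z,\pi,w)$:
\begin{description}
\item[$(i)$] $\pi\cdot F(z,m,\hat a)+w\ge\hat av$ for all $m\in\cM(\A)$;
\item[$(ii)$] $\pi\cdot F(z,\hat\rho(c),c)+w\le cv+\kappa|\pi|+h$ for all $c\in\Sigma$;
\item[$(iii)$] $\hat a=\lc$ if $w>2K|\pi|$, and $\hat a=\uc$ if $w<-2K|\pi|$.
\end{description}
\end{lemma}

\begin{proof}
Let $\hat a$ be the smallest maximizer in the definition of $v$. Then $(i)$ holds. As a function of $1/c$, the quotient $g/c$ is a minimum of affine functions with slopes bounded by $2K|\pi|$. This gives $(iii)$.

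Write $\pi=(p_0,p)$. For every $q\in\R$,
\[
\inf_{\rho\in\fS}\sup_{c\in\Sigma}\big[\pi\cdot F(z,\rho(c),c)+qc\big]\le\max_{c\in\Sigma}\big[g(z,\pi,c)+qc\big]+\kappa|\pi|.
\]
For $p_0>0$ this follows from the definition of $\kappa$ by homogeneity, and for $p_0=0$ by continuity. When $q=-v$, the maximum on the right is $-w$. So the sets
\[
\Big\{(z,\pi,w):\ \sup_{c\in\Sigma}\big[\pi\cdot F(z,\rho(c),c)+w-cv(z,\pi,w)\big]<\kappa|\pi|+h\Big\},\qquad\rho\in\fS,
\]
cover the separable metric space of triples $(z,\pi,w)$. They are open, so countably many of them cover it. Let $\hat\rho$ be the rule of the first of these that contains $(z,\pi,w)$.
\end{proof}

Put $\varepsilon_h=(h\log(1/h))^{1/3}$. Since $h\le1/\mathrm e$,
\begin{equation}\label{eps}
\sqrt h\le\varepsilon_h\le1,\qquad\varpi(h)\le\varpi(h/\varepsilon_h)\le2\varepsilon_h.
\end{equation}

\begin{proposition}\label{upper}
$V_h(\fS)\le W^h+C(\kappa+\varepsilon_h)$.
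\end{proposition}

\begin{proof}
Let $\delta=\kappa+\varepsilon_h$ and $\lambda=\delta^2/h\ge1$. We construct a control $\nu$ and a guide simultaneously, and write
\[
\pi(t)=\big(R^0(t)^+,R^1(t)\big),\qquad w(t)=\lambda D(t).
\]

\emph{Step 1: the construction.} Suppose that everything is defined up to time $\theta_j$. Put $\pi_j=\pi(\theta_j)$, $w_j=w(\theta_j)$, and
\[
a_j=\hat a(z_j,\pi_j,w_j),\qquad\rho_j=\hat\rho(z_j,\pi_j,w_j),\qquad v_j=v(z_j,\pi_j,w_j).
\]
Let $\theta_{j+1}$ be the time at which $\qv$ has increased by $a_jh$. For $t<\theta_{j+1}$ set
\[
\nu_t=\rho_{j(t_k)}(c_t),\qquad\text{where }t_k\le t<t_{k+1}.
\]
At time $\theta_{j+1}$ the increment $\beta_j$ is known. Choose $m_j$ by $m_j^*$ if $j<N$, and as a fixed measure otherwise. This determines $z_{j+1}$, $R(\theta_{j+1})$ and $D(\theta_{j+1})$.

By induction, $\theta_j$ is a stopping time and $(a_j,\rho_j)$ is $\cF_{\theta_j}$-measurable. Thus $\rho_{j(t_k)}$ is $\cF_{t_k}$-measurable, and $\nu$ is an $\fS$-step control. The construction does not involve $\PP$. Now fix $\PP\in\cP$. By Lemma \ref{gauss}, $E^\PP\Gamma_h\le W^h$.

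\emph{Step 2: the discrepancy.} Let $\pi^*=\sup_{[0,T]}|\pi|$ and $\Phi=\frac12|\pi|^2+\frac\lambda2D^2$. For almost every $t\le T$,
\begin{equation}\label{lyap}
\dot\Phi=\pi\cdot\dot R+w\dot D=\big[\pi\cdot F(z_j,\nu_t,c_t)+w\big]-\frac{c_t}{a_j}\big[\pi\cdot F(z_j,m_j,a_j)+w\big].
\end{equation}
The rule in use at time $t$ is $\rho_i$, where $i=j(t_k)$. We have $\theta_i\le\theta_j\le t\le\theta_i+(1+\Lambda)h$. Hence $\pi(t),\pi_i,\pi_j$ differ by at most $Ch$, and $w(t),w_i,w_j$ differ by at most $C\lambda h$. Also $\dd(z_i,z_j)\le C\Xi\varpi(h)$ by (\ref{mod}).

Put $\Theta=\lambda h+\Xi\varpi(h)\pi^*$. By Lemma \ref{aim}$(ii)$ at index $i$, the first bracket in (\ref{lyap}) is at most $c_tv_i+\kappa\pi^*+C\Theta$. By Lemma \ref{aim}$(i)$ at index $j$, the second is at least $a_jv_j-C\Theta$. By (\ref{vlip}), $|v_i-v_j|\le C\Theta$. Therefore $\dot\Phi\le\kappa\pi^*+C\Theta$. Integrating, and using $\lambda h=\delta^2$ and (\ref{eps}), we get $(\pi^*)^2\le C\Xi\delta\pi^*+C\delta^2$. Thus
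\begin{equation}\label{pi}
\pi^*\le C\Xi\delta.
\end{equation}

\emph{Step 3: the lag.} The lag is much smaller than the bound on $\Phi$ alone would give. If $\theta_j\le T$ and $D(\theta_j)>2K\pi^*/\lambda$, then $a_j=\lc$ by Lemma \ref{aim}$(iii)$. In that case $\dot D=1-c_t/\lc\le0$ until $\theta_{j+1}$. In the same way, $\dot D\ge0$ on the step if $D(\theta_j)<-2K\pi^*/\lambda$. Since $D$ moves by at most $Ch$ during a step, induction on $j$ gives
\begin{equation}\label{lag}
\sup_{[0,T]}|D|\le\frac{2K\pi^*}{\lambda}+Ch\le C\Xi\frac{h}{\varepsilon_h}.
\end{equation}

\emph{Step 4: the cost.} By (\ref{pi}) and (\ref{lag}), Lemma \ref{stab} applies with $C\delta$ in place of $\delta$ and $r=Ch/\varepsilon_h$. We have $R^0(T)\le\pi^*$, and $r+\varpi(r)\le C\varepsilon_h$ by (\ref{eps}). Hence $J^\PP(\nu)\le W^h+C\delta$ for every $\PP\in\cP$.
\end{proof}

We can now state the main result. By a \emph{subproblem} we mean the problem with the same $Q,b,\gamma,\sigma,\cL$ on a subinterval of $[0,T]$, with any $\frac12$-H\"older initial segment and any Lipschitz terminal cost. The noise and the grid start at the left end of the subinterval.

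\begin{theorem}\label{main}
Assume $(A_1)$--$(A_3)$, and let $h=T/N\le1/\mathrm e$.
\begin{description}
\item[$(i)$] For every nonempty set of rules $\fS$,
\[
0\le V_h(\fS)-V\le C\Big(\kappa(\fS)+\big(h\log(1/h)\big)^{1/3}\Big).
\]
\item[$(ii)$] Both $V_h(\fS_{\rm bit})$ and $V_h(\fS_{\rm rel})$ exceed $V$ by at most $C(h\log(1/h))^{1/3}$. In particular,
\[
\inf_{u\in\cU}J(u)=\inf_{\mu\in\mathcal R}J(\mu).
\]
\item[$(iii)$] If $\kappa(\fS)>0$, there is a subproblem in which $\inf_hV_h(\fS)>V$.
\end{description}
\end{theorem}

\begin{proof}
Part $(i)$ follows from Propositions \ref{lower} and \ref{upper} and (\ref{eps}). Part $(ii)$ follows from $(i)$ and Lemma \ref{defect}, because $\fS_{\rm bit}$-step controls are strict.

For $(iii)$, choose $z=(t_*,\phi)$, $p$ and $q$ such that
\[
H^+:=\inf_{\rho\in\fS}\sup_cH(z,p,q;\rho(c),c)>\max_c\min_\xi H(z,p,q;\xi,c)=:H^-.
\]
Both sides are continuous in $z$, so we may take $t_*<T$ and $\phi$ Lipschitz. Shift time so that $t_*=0$. Consider the horizon $S$, the initial segment $\phi$, and the terminal cost
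\[
\Psi=p\cdot\big(Y(S)-Y(0)\big)+q\qv_S,\qquad Y(t)=X(t)-Q(t,X_t).
\]
By Lemmas \ref{modulus} and \ref{neutral}, uniformly in $\nu$ and $\PP$,
\[
J^\PP(\nu)=E^\PP\int_0^SH(z,p,q;\nu_t,c_t)\,dt+O\big(S\varpi(S)\big).
\]
The constant relaxed control found in the proof of Lemma \ref{defect} gives $V\le SH^-+O(S\varpi(S))$. Against an $\fS$-step control, let the volatility on the $k$th step be a point $c$ that nearly maximizes $H(z,p,q;\rho^k(c),c)$. Since $\rho^k$ is $\cF_{t_k}$-measurable with countably many values, this defines a law in $\cP$. Hence $V_h(\fS)\ge SH^+-O(S\varpi(S))$ uniformly in $h$. It remains to take $S$ small.
\end{proof}

To apply this in Peng's framework, we identify the value of the class $\cU_G$.

\begin{lemma}\label{pengclass}
$\inf_{u\in\cU_G}J(u)=\inf_hV_h(\fS_0)$.
\end{lemma}

\begin{proof}
For $u,u'\in\cU$, (\ref{lip}) and Gronwall's lemma give
\[
|J^\PP(u)-J^\PP(u')|^2\le CE^\PP\int_0^T\big|F(t,X^u_t,u(t),c_t)-F(t,X^u_t,u'(t),c_t)\big|^2\,dt.
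\]
By Lemmas \ref{modulus} and \ref{neutral}, the laws of $X^u$ are tight uniformly in $u$ and $\PP$. Since $F$ is bounded and continuous, $J$ is uniformly continuous on $\cU$ for the distance $\hE\int_0^T|u-u'|\,dt$.

Let $u\in\cU_G$. Approximate it by a step process, move the jump times to the right onto a fine uniform grid, and project the values onto a fine finite net of $\A$. This produces $\fS_0$-step controls converging to $u$, and proves the inequality $\ge$.

Conversely, let $u$ be an $\fS_0$-step control of mesh $h$, and let $\epsilon>0$. By continuity we may assume that its values lie in a finite set $\A_0$. Let $u'$ be any $\A_0$-valued step control on this grid, with successive values $u'_0,\dots,u'_{N-1}$. For a finer mesh $h'=h/l$, use the guide $\theta_j=jh'$, $m_j=u'(jh')$. Then $R$ and $D$ vanish on the finer grid, and Lemma \ref{stab} gives $|J^\PP(u')-E^\PP\Gamma_{h'}|\le C\varpi(h')$.

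For each of the finitely many sequences in $\A_0^N$, the corresponding $\Gamma_{h'}$ lies in $L_G^1(\Omega_T)$ by Proposition \ref{facts}$(ii)$. Taking $l$ large, we therefore find variables $U_N(\xi_0,\dots,\xi_{N-1})\in Lip(\Omega_T)$ such that, for all these $u'$,
\[
\big|J(u')-\hE[U_N(u'_0,\dots,u'_{N-1})]\big|\le\epsilon.
\]
Define backwards
\[
U_k(\xi_0,\dots,\xi_{k-1})=\min_{\xi\in\A_0}\hE_{t_k}\big[U_{k+1}(\xi_0,\dots,\xi_{k-1},\xi)\big].
\]
Proposition \ref{facts}$(i)$ gives $J(u)\ge U_0-\epsilon$.

The quantities minimized at stage $k$ are bounded Lipschitz functions of one finite vector of values of $B$ on $[0,t_k]$. Partition the range of this vector into finitely many rectangles, which are small inside a large cube. On each rectangle, and for each sequence of earlier actions, use an action that is minimizing at one point. The probability of falling outside the cube is small uniformly in $\PP$. By Proposition \ref{facts}$(i)$ again, the resulting control $u'$ satisfies $J(u')\le U_0+2\epsilon$ if the cubes are large enough and the rectangles small enough. It belongs to $\cU_G$ by Proposition \ref{facts}$(iii)$.
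\end{proof}

\begin{theorem}\label{isaacs}
Assume $(A_1)$ and $(A_2)$. Then $\inf_{\cU_G}J=\inf_{\mathcal R}J$ in every subproblem if and only if the Isaacs condition (\ref{I}) holds. When $\A$ is finite, this is the case if and only if, for every $(z,p)$, a single action minimizes $\cL+p\cdot(b+c\gamma)$ for all $c\in\Sigma$.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{pengclass} and parts $(i)$ and $(iii)$ of Theorem \ref{main}.

Let $\A$ be finite. A common minimizer clearly gives equality in (\ref{I}) for every $q$. If there is none, the concave piecewise affine function $f(c)=\min_\xi H(z,p,0;\xi,c)$ has a corner at an interior point $\vartheta$. Choose $-q$ strictly between the one-sided slopes of $f$ at $\vartheta$, and different from every $p\cdot\gamma(z,\xi)$. The right side of (\ref{I}) is then $f(\vartheta)+q\vartheta$. Each $H(z,p,q;\xi,\cdot)$ is at least this large at $\vartheta$ and has nonzero slope. So the left side is strictly larger.
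\end{proof}

\begin{remark}
If $\gamma$ does not depend on the control, then (\ref{I}) holds for any compact $\A$. The gap is therefore caused by the control of the $d\qv$ term.
\end{remark}

\section{Numerical analysis: error of the Euler--Maruyama scheme and lower bounds}\label{num}

The recursion (\ref{euler})--(\ref{dp}) is a time discretization of the controlled $G$-NSFDE, implicit in the neutral term, that uses only ordinary Gaussian increments. Propositions \ref{lower} and \ref{upper}, with $\fS=\fS_{\rm rel}$, give its error.

\begin{theorem}
Under $(A_1)$--$(A_3)$, for $h=T/N\le1/\mathrm e$,
\[
-C\big(h\log(1/h)\big)^{1/2}\le V-W^h\le C\big(h\log(1/h)\big)^{1/3}.
\]
\end{theorem}

One scalar equation provides all our lower bounds. Fix $c^-<c^+$ in $\Sigma$ and put
\[
c^\circ=\tfrac12(c^-+c^+),\qquad\ell=\tfrac12(c^+-c^-),\qquad Z_t=\qv_t-c^\circ t.
\]
Take $\A=\{-1,1\}$, $Q=\sigma=\cL=\eta=0$, $b=-c^\circ\xi$ and $\gamma=\xi$. The state equation is
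\begin{equation}\label{ex}
dX(t)=u(t)\,dZ_t.
\end{equation}

\begin{proposition}\label{example}
For equation (\ref{ex}) the following hold.
\begin{description}
\item[$(i)$] Let $\Psi=X(T)$. Then $V=0$. If every rule in $\fS$ is $\A$-valued and takes the same value at $c^-$ and $c^+$, then $V_h(\fS)\ge\ell T$ for every $h$.
\item[$(ii)$] Let $\Psi=|Z_T|-X(T)$. Then $V=0$ and $V_h(\fS_{\rm rel})\ge\ell\sqrt{Th/3}$.
\end{description}
\end{proposition}

\begin{proof}
In both cases the constant volatility $c^\circ$ shows that $V\ge0$.

$(i)$ The control $\mu=\frac12(\delta_{-1}+\delta_1)$ gives $X=0$. Against an $\fS$-step control, use the volatility $c^\circ+\ell\rho^k(c^+)\in\{c^-,c^+\}$ on the $k$th step. Then $X(T)=\ell T$.

$(ii)$ The control equal to $1$ when $c_t>c^\circ$ and to $-1$ otherwise gives $X(T)=\int_0^T|c_t-c^\circ|\,dt\ge|Z_T|$. Hence $V=0$. Now let the volatility on the $k$th step be $c^\circ+\ell\epsilon_k$, where $\epsilon_k$ is a fair sign independent of the past. Every $\fS_{\rm rel}$-step control then has $E^\PP X(T)=0$. Moreover $Z_T=\ell h\sum_k\epsilon_k$, and the sum has second moment $N$ and fourth moment at most $3N^2$. H\"older's inequality gives $E^\PP|Z_T|\ge\ell h\sqrt{N/3}$.
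\end{proof}

The deterministic controls $u^N(t)=(-1)^{\lfloor Nt/T\rfloor}$ converge stably to $\mu=\frac12(\delta_{-1}+\delta_1)$, while $(i)$ gives $\hE|X^{u^N}(T)-X^\mu(T)|\ge\ell T$. This contradicts the convergence under $\hE$ stated in the stability results of \cite{rc} and \cite{ebrk}. It does not affect their convergence under each fixed $\PP$.

\begin{remark}\label{sharp}
Let $c^\pm$ approach the ends of one cell of the partition defining $\fS^M$. Part $(i)$ then gives losses of at least $\ell T$, with $\ell$ arbitrarily close to $(\uc-\lc)/(2M)$. So the order $1/M$ given by Lemma \ref{defect} and Theorem \ref{main} is exact.

Part $(ii)$ shows that the exponent of $h$ for piecewise constant relaxed controls cannot exceed $1/2$. If $\sigma=0$ and the data are Lipschitz in time, our proofs apply with $\varpi(r)=r$, $\Xi=1$ and $\varepsilon_h=\sqrt h$, so $1/2$ is the exact exponent in that case. For general $\sigma$ we do not know where the best exponent lies between $1/3$ and $1/2$.
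\end{remark}

\begin{remark}
It matters that the neutral term is uncontrolled. Let $T=2\tau$ and consider
\[
d[X^1(t)-u(t)]=0,\qquad dX^2(t)=X^1(t-\tau)\,dZ_t,
\]
with zero past, $X^1(0)=u(0)$ and cost $X^2(T)$. Averaging the neutral term against $\frac12(\delta_{-1}+\delta_1)$ gives cost $0$. For any $u\in\cU$, Lemma \ref{version} lets us use the volatility $c^\circ+\ell u(t-\tau)$ on $[\tau,2\tau]$, which gives cost $\ell\tau$. The neutral term stores the oscillation until the volatility can answer it, and then even full knowledge of the current volatility does not close the gap.
\end{remark}

\begin{thebibliography}{99}

\bibitem{averboukh} Y.~Averboukh. Approximate solutions of continuous-time stochastic games. \emph{SIAM J. Control Optim.}, 54:2629--2649, 2016.

\bibitem{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6:1--8, 1956.

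\bibitem{blq} R.~Buckdahn, J.~Li, and M.~Quincampoix. Value in mixed strategies for zero-sum stochastic differential games without Isaacs condition. \emph{Ann. Probab.}, 42:1724--1768, 2014.

\bibitem{dhp} L.~Denis, M.~Hu, and S.~Peng. Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths. \emph{Potential Anal.}, 34:139--161, 2011.

\bibitem{ebrk} N.~Elgroud, H.~Boutabia, A.~Redjil, and O.~Kebiri. Existence of relaxed optimal control for $G$-neutral stochastic functional differential equations with uncontrolled diffusion. arXiv:2201.03894, 2022.

\bibitem{faiz} F.~Faizullah. Existence results and moment estimates for NSFDEs driven by $G$-Brownian motion. \emph{J. Comput. Theor. Nanosci.}, 13:4679--4686, 2016.

\bibitem{fs} W.~H. Fleming and P.~E. Souganidis. On the existence of value functions of two-player, zero-sum stochastic differential games. \emph{Indiana Univ. Math. J.}, 38:293--314, 1989.

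\bibitem{hjy} M.~Hu, S.~Ji, and S.~Yang. A stochastic recursive optimal control problem under the $G$-expectation framework. \emph{Appl. Math. Optim.}, 70:253--278, 2014.

\bibitem{hwz} M.~Hu, F.~Wang, and G.~Zheng. Quasi-continuous random variables and processes under the $G$-expectation framework. \emph{Stochastic Process. Appl.}, 126:2367--2387, 2016.

\bibitem{jpr} E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. \emph{Electron. Commun. Probab.}, 24, 2019.

\bibitem{ks} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{krylov} N.~V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.}, 4, 1999.

\bibitem{nvh} M.~Nutz and R.~van Handel. Constructing sublinear expectations on path space. \emph{Stochastic Process. Appl.}, 123:3100--3121, 2013.

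\bibitem{peng} S.~Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.

\bibitem{pz} T.~Pham and J.~Zhang. Two person zero-sum game in weak formulation and path dependent Bellman--Isaacs equation. \emph{SIAM J. Control Optim.}, 52:2090--2121, 2014.

\bibitem{ptz} D.~Possama\"i, N.~Touzi, and J.~Zhang. Zero-sum path-dependent stochastic differential games in weak formulation. \emph{Ann. Appl. Probab.}, 30:1415--1457, 2020.

\bibitem{rc} A.~Redjil and S.~E. Choutri. On relaxed stochastic optimal control for stochastic differential equations driven by $G$-Brownian motion. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 15:201--212, 2018.

\bibitem{sirbu} M.~S\^irbu. On martingale problems with continuous-time mixing and values of zero-sum games without the Isaacs condition. \emph{SIAM J. Control Optim.}, 52:2877--2890, 2014.

\bibitem{stz} H.~M. Soner, N.~Touzi, and J.~Zhang. Quasi-sure stochastic analysis through aggregation. \emph{Electron. J. Probab.}, 16:1844--1879, 2011.

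\bibitem{song} Y.~Song. Uniqueness of the representation for $G$-martingales with finite variation. \emph{Electron. J. Probab.}, 17, 2012.

\bibitem{warga} J.~Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

\end{thebibliography}

\end{document}
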